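# Hybrid Feedback Optimization for Linear Systems: Exact Convergence and Robustness Below a Stepsize Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Feedback optimization steers a plant toward an optimal steady state by running an optimization algorithm on measured outputs. Chuy, Hale, and Sanfelice modeled this loop as a hybrid system with a stable linear plant, aperiodic sampling, and several projected gradient steps per sample. For quadratic objectives, and with samples replaced by steady-state values, they proved convergence to a ball around the optimum. We reduce the radius to zero for all stepsizes below a threshold $\gamma^*$, and we allow the true output to be sampled. For a quadratic output cost and any input cost with curvature at most $L$, such stepsizes give convergence to the stationary steady states. If the input cost is convex and the problem is strongly convex, the optimum is globally exponentially stable, and it is robust over infinite horizons to noise and to small model and timer errors. The threshold is exact for every plant with nonzero steady-state gain under aperiodic sampling, provided nonconvex input costs and two auxiliary decision variables are admitted: each larger stepsize produces a periodic solution for some cost and constraint set.

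## I. Introduction

Engineered systems are often required to settle at an operating point that minimizes a cost. A point computed offline is only as good as the model behind it. Feedback optimization reduces this dependence by giving measured outputs to an optimization algorithm that runs alongside the plant [2].

In a digital implementation, the plant evolves continuously while sampling and computation follow separate clocks. Chuy, Hale, and Sanfelice [1] captured these features in a hybrid model. Their main theorem shows that the plant state converges exponentially to a ball around its optimal value.

That result leaves three gaps. The radius of the ball is proportional to the diameter of the input set and does not vanish under any tuning of the algorithm. Samples are replaced by steady-state outputs, so plant transients never enter the loop. Finally, robustness is established only over bounded horizons.

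We address all three for the same algorithm, at the price of a stepsize condition $\gamma<\gamma^*=(\Lambda+L/2)^{-1}$. Here $L$ bounds the curvature of the input cost from above, and $\Lambda$ depends on the plant, the quadratic output cost, and the timers. Our contributions are these:

- For $\gamma<\gamma^*$, every solution converges to the set of stationary steady states, even if the true output is sampled and the input cost is nonconvex (Theorem 1).
- For each $\gamma>\gamma^*$, some polytope of inputs and some possibly nonconvex input cost produce a periodic solution. This holds under aperiodic sampling for every plant with nonzero steady-state gain, once two auxiliary decision variables are allowed (Theorem 2).
- For $\gamma<\gamma^*$, a convex input cost, and a strongly convex problem, the optimum is globally exponentially stable with an explicit rate (Theorem 3). This covers all objectives of [1].
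- In that setting, noise and small model errors cause proportionally small errors for all time, and small timer errors cause no offset (Theorem 4).

Some additional hypothesis is necessary, because those of [1] permit oscillations across the whole input set (Example 1). Even for single-input plants and quadratic objectives, $\gamma^*$ cannot be enlarged by a universal factor (Example 2).

The follow-up work [3] keeps the steady-state approximation and again obtains a ball. Sampled-data results in [4]–[6] give sufficient stability conditions for periodic sampling, and [4, Remark 4] leaves sharper bounds for linear plants to future work. Chen, Bullo, and Dall'Anese [7] prove global exponential stability for periodic sampling and a fixed number of iterations of a contraction. They require either a small-gain condition or fast sampling with a contractive reduced model. Continuous-time conditions appear in [8], [9]. Our results allow both the sampling intervals and the iteration counts to vary, and they include a converse. Conditions that exploit strong convexity or contraction, as in [7], [9], can hold where ours does not.

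Our sufficiency proof is in the spirit of Popov criteria for integral control [10] and of descent estimates for delayed gradient methods [11]. Interpolating a destabilizing nonlinearity along a periodic signal is an idea from [12], [13], and [13] also uses extra dimensions. The step specific to our converse places the orbit on the edges of the constraint set, which reduces all interpolation conditions to one inequality.

Section II collects background, and Section III states the problems and the model. Section IV defines the threshold. Section V proves the main results, and Section VI gives examples.

## II. Preliminaries

### A. Notation

Norms are Euclidean or induced Euclidean, and $\|\zeta\|_{\mathcal A}$ is the distance from $\zeta$ to $\mathcal A$. For a nonempty compact convex set $\mathcal U$, we write $d_{\mathcal U}$ for its diameter and $\Pi_{\mathcal U}$ for the projection onto it. The projection is nonexpansive, and $v\in\mathcal U$ equals $\Pi_{\mathcal U}[a]$ exactly when $(a-v)^\top(v'-v)\le0$ for all $v'\in\mathcal U$.

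We use Young's inequality in the following form: ordinary or cyclic convolution with a sequence has $\ell^2$ operator norm at most the $\ell^1$ norm of that sequence.

### B. Feedback Optimization Background and Setup

The plant is
$$\dot x=Ax+Bu,\qquad y=\Psi x+d, \tag{1}$$
with $x\in\mathbb R^n$, $y\in\mathbb R^p$, and an unknown constant $d$. Inputs are to lie in a nonempty compact convex set $\mathcal U\subset\mathbb R^m$.

**Assumption 1.** There are $M\ge1$ and $\rho>0$ with $\|e^{At}\|\le Me^{-\rho t}$ for all $t\ge0$; equivalently, $A$ is Hurwitz.

With the steady-state gain $H=-\Psi A^{-1}B$, the task is to
$$\text{minimize }\ \Phi(u,y)\quad\text{subject to }\ y=Hu+d,\ \ u\in\mathcal U. \tag{2}$$

### C. Background on Hybrid Systems

A hybrid system $(C,F,D,G)$ flows by $\dot\zeta=F(\zeta)$ on $C$ and jumps by $\zeta^+\in G(\zeta)$ on $D$ [15]. A solution $\phi(t,j)$ is indexed by time $t$ and jump count $j$. It is maximal if it cannot be extended, complete if its domain is unbounded, and Zeno if it is complete with $t$ bounded. The hybrid basic conditions hold when $C$ and $D$ are closed, $F$ is continuous, and $G$ is locally bounded with nonempty values and a closed graph over $D$.

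## III. A Hybrid Model for Feedback Optimization

We study three problems.

**Problem 1.** Find the stepsizes that guarantee exact convergence when the true output is sampled.

**Problem 2.** Bound the rate of convergence for strongly convex problems.

**Problem 3.** Bound the effects of noise, model errors, and timer errors over an infinite horizon.

### A. Optimization Problem Setup

Let $Q_y$ be symmetric positive definite, and let
$$\Phi(u,y)=g(u)+\tfrac12(y-\hat y)^\top Q_y(y-\hat y).$$

**Assumption 2.** The input cost $g:\mathbb R^m\to\mathbb R$ is continuously differentiable and has curvature at most $L>0$, meaning that
$$g(v)\le g(u)+\nabla g(u)^\top(v-u)+\tfrac L2\|v-u\|^2\quad\text{for all }u,v.$$

This bound is one-sided. In [1], $g(u)=\frac12u^\top Q_uu$ with $Q_u\succ0$, and one may take $L=\|Q_u\|$. Define
$$h(u)=\tfrac12(Hu+d-\hat y)^\top Q_y(Hu+d-\hat y),\qquad f=g+h,\qquad R=H^\top Q_yH.$$
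Then (2) asks for the minimum of $f$ over $\mathcal U$, and $R$ is the Hessian of $h$.

### B. Flow and Jump Maps

As in [1], the state is $\zeta=(x,u,y_s,z,\tau_c,\tau_g)$. Here $y_s$ is the stored sample, $z$ is the current iterate, and the timers $\tau_c,\tau_g$ trigger input changes and gradient steps. The timer parameters $0<T_{\min}\le T_{\max}$ and $T_g>0$ are called $\tau_{c,\min}$, $\tau_{c,\max}$, and $\tau_{g,comp}$ in [1].

On $C=\{\zeta:\tau_c\in[0,T_{\max}],\ \tau_g\in[0,T_g]\}$, the flow map is
$$F(\zeta)=(Ax+Bu,\,0,\,0,\,0,\,-1,\,-1).$$
The jump set $D$ consists of the points of $C$ at which a timer is zero. When $\tau_g=0$, a *gradient jump* sets
$$z^+=\Pi_{\mathcal U}\big[z-\gamma\big(\nabla g(z)+H^\top Q_y(y_s-\hat y)\big)\big],\qquad \tau_g^+=T_g. \tag{3}$$
When $\tau_c=0$, an *input jump* sets $u^+=z$ and $\tau_c^+\in[T_{\min},T_{\max}]$. It also takes a sample by one of two rules:
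$$\text{(M)}\quad y_s^+=\Psi x+d+w,\qquad\qquad \text{(S)}\quad y_s^+=Hu+d+w.$$
Unlisted components do not change. If both timers are zero, the jumps may occur in either order. The measurement error $w$ may differ between samples and is zero unless stated otherwise.

We call this system $\mathcal H_{FO}$. Rule (M) measures the true output, while rule (S) is the steady-state approximation in the jump map of [1]. Results apply to both unless one is specified.

**Remark 1.** Theorems 1 and 2 of [1] assume quadratic $g$, steady-state samples, $T_g\le T_{\min}$, and $\gamma<2/(\lambda_{\min}(Q_u)+\lambda_{\max}(Q_u+R))$. They give convergence of $x$ to a ball whose radius exceeds
$$r_0=M\|B\|d_{\mathcal U}/\rho.$$
By variation of constants, every $\mathcal U$-valued input already achieves the radius $r_0$.

## IV. Properties of Hybrid Feedback Optimization

### A. Well-Posedness and Existence of Solutions

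The following extends [1, Lemma 1 and Proposition 1] to the present setting.

**Proposition 1.** Under Assumptions 1 and 2, $\mathcal H_{FO}$ satisfies the hybrid basic conditions. Solutions exist from every point of $C$, and maximal solutions are complete and non-Zeno.

*Proof.* The sets $C,D$ are closed and $F$ is affine. The graph of $G$ is the union of two closed graphs of locally bounded maps. A solution flows until a timer reaches zero, and every jump returns it to $C$. Gradient jumps are $T_g$ apart and input jumps are at least $T_{\min}$ apart, so $t$ is unbounded along maximal solutions. ∎

### B. Algorithm Framework

Fix a maximal solution. Number its input jumps $k=0,1,\dots$, beginning with the first one that is preceded by a gradient jump. Their times $t_k$ satisfy $t_0\le T_g+T_{\max}$. Let $u_k$, $y_k$, and $w_k$ be the input, sample, and measurement error set at jump $k$.

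Let $\bar\alpha_k$ count the gradient jumps between input jumps $0$ and $k$, and let $\theta$ be the value of $\tau_g$ at input jump $0$. Then $\bar\alpha_0=0$ and
$$T_{\min}\le t_{k+1}-t_k\le T_{\max},\qquad 0\le\theta+\bar\alpha_kT_g-(t_k-t_0)\le T_g, \tag{4}$$
since the last expression is the value of $\tau_g$ at input jump $k$.

A *schedule* is any choice of $\theta$, times $t_k$, and integers $\bar\alpha_k$ with these properties. Every schedule is generated by the timers from the initial values $(t_1-t_0,\theta)$. Indeed, gradient jump $i=0,1,\dots$ occurs at time $t_0+\theta+iT_g$, and (4) places $t_k$ between jumps $\bar\alpha_k-1$ and $\bar\alpha_k$. It also follows from (4) that
$$0\le\alpha_k:=\bar\alpha_{k+1}-\bar\alpha_k\le N:=\lfloor T_{\max}/T_g\rfloor+1.$$

*Block* $k$ consists of the indices $\bar\alpha_k\le i<\bar\alpha_{k+1}$ and may be empty. Let $z_0=u_0,z_1,\dots\in\mathcal U$ be the successive iterates, and define
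$$\delta_i=z_{i+1}-z_i,\qquad \Delta_k=\sum_{i\in\text{block }k}\delta_i,\qquad S_k=\sum_{i\in\text{block }k}\|\delta_i\|^2.$$
Then $\Delta_k=u_{k+1}-u_k$ and $\|\Delta_k\|^2\le\alpha_kS_k\le NS_k$.

### C. The Stepsize Threshold

The effect of an input change on later gradient errors is described by the kernel
$$K(0)=R,\qquad K(t)=\begin{cases}-H^\top Q_y\Psi e^{At}A^{-1}B&\text{under (M)},\\ 0&\text{under (S)}\end{cases}\qquad(t>0).$$
Given a schedule and arbitrary vectors $\delta=(\delta_i)_{0\le i<\bar\alpha_P}$ with block sums $\Delta_k$, put
$$\mathcal Q_P(\delta)=\sum_{k=0}^{P-1}\Delta_k^\top\Big(\tfrac12R\Delta_k+\sum_{l=0}^{k-1}K(t_k-t_{l+1})\Delta_l\Big). \tag{5}$$

**Definition 1.** Let $\Lambda_P$ be the least nonnegative number such that $\mathcal Q_P(\delta)\le\Lambda_P\|\delta\|^2$ for all schedules and all $\delta$. Set
$$\Lambda=\sup_P\Lambda_P,\qquad \gamma^*=\frac1{\Lambda+L/2}.$$

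To estimate $\Lambda$, let $\kappa_0=\|R\|$ and $\kappa_i=\sup_{t\ge iT_{\min}}\|K(t)\|$ for $i\ge1$. Since $\kappa_i=O(e^{-\rho iT_{\min}})$, the function
$$\Gamma(\omega)=N\sum_{i\ge0}\kappa_i\omega^{i+1}$$
is finite and continuous on $[1,e^{\rho T_{\min}})$.

**Lemma 1.** Suppose that Assumption 1 holds.

(a) For every unit vector $v$,
$$(N-1)\,v^\top\Big(\tfrac12R+\sum_{i\ge0}K(iT_{\max})\Big)v\ \le\ \Lambda\ \le\ \bar\Lambda:=\tfrac N2\|R\|+\Gamma(1).$$

(b) For every $P\ge1$, we have $\Lambda_P\le\Lambda\le\Lambda_P+\frac NP\sum_{i\ge0}(i+1)\kappa_i$.

(c) $\Lambda$ is upper semicontinuous in $(T_{\min},T_{\max},T_g)$.

*Proof.* (a) The upper bound follows from $\|K(t_k-t_{l+1})\|\le\kappa_{k-l-1}$, Young's inequality, and $\sum_k\|\Delta_k\|^2\le N\|\delta\|^2$.

For the lower bound we may assume $N\ge2$. Take $\theta=0$, $t_k=kT_{\max}$, and $\bar\alpha_k=\lceil t_k/T_g\rceil$, so that $\alpha_k\ge N-1$. Setting $\delta_i=v/\alpha_k$ in block $k$ gives $\Delta_k=v$ and $\mathcal Q_P(\delta)\le\Lambda P/(N-1)$. Divide by $P$ and let $P\to\infty$.

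(b) In a form (5) of any length, cut the block indices at every $P$th position. Shifted schedules are schedules, so the terms within the resulting windows total at most $\Lambda_P\|\delta\|^2$. A pair with $k-l=i+1$ is separated by at most $i+1$ of the $P$ possible placements of the cuts. Averaging over the placements and applying Young's inequality gives the claim.

(c) Fix $P$ and a convergent sequence of timer parameters. Choose schedules and unit vectors $\delta$ that asymptotically attain $\limsup\Lambda_P$, which we may assume positive. Along a subsequence, $\bar\alpha_0,\dots,\bar\alpha_P$ are constant, while $\theta$, $\delta$, and $t_k-t_0$ for $k\le P$ converge. The limit satisfies (4) and extends to a schedule.

The form (5) passes to the limit because each argument of $K$ is either zero or bounded away from zero. Thus $\Lambda_P$ is upper semicontinuous. So is $\Lambda$, since the error in (b) is $O(1/P)$ locally uniformly. ∎

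Part (b) approximates $\Lambda$ to any accuracy by finite-dimensional problems. Under (S), part (a) gives $\frac32(N-1)\|R\|\le\Lambda\le\frac32N\|R\|$.

## V. Convergence Analysis

Let $\mathcal U^*$ be the set of $v\in\mathcal U$ such that $\nabla f(v)^\top(v'-v)\ge0$ for all $v'\in\mathcal U$. The target set is
$$\mathcal A=\{(-A^{-1}Bv,\ v,\ Hv+d,\ v):v\in\mathcal U^*\}\times\mathbb R^2.$$
If $f$ is strongly convex, then $\mathcal U^*$ contains only the minimizer $\tilde u$. In that case $\|\zeta\|_{\mathcal A}\ge\|x-\tilde x\|$, where $\tilde x=-A^{-1}B\tilde u$.

### A. States with Piecewise Constant Inputs

Define $\xi_k=x(t_k)+A^{-1}Bu_k$, $b_k=H^\top Q_y(y_k-\hat y)$, and $e_k=b_k-\nabla h(u_k)$.

**Lemma 2.** Under Assumption 1, for arbitrary measurement errors,
$$\xi_{k+1}=e^{A(t_{k+1}-t_k)}\xi_k+A^{-1}B\Delta_k, \tag{6}$$
$$e_k=\eta_k-\sum_{l=0}^{k-1}K(t_k-t_{l+1})\Delta_l. \tag{7}$$
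Under (M), $\eta_k=H^\top Q_y(\Psi e^{A(t_k-t_0)}\xi_0+w_k)$. Under (S), $\eta_0=e_0$ and $\eta_k=H^\top Q_yw_k$ for $k\ge1$.

*Proof.* On $[t_k,t_{k+1}]$ we have $x(t)+A^{-1}Bu_k=e^{A(t-t_k)}\xi_k$, which gives (6). Next, $e_k=H^\top Q_y(y_k-Hu_k-d)$. Under (M), the factor in parentheses is $\Psi\xi_k+w_k$, and iterating (6) gives (7). Under (S), it is $-H\Delta_{k-1}+w_k$ for $k\ge1$. ∎

### B. Input Convergence

Write $\beta=1/\gamma-L/2$, so that $\beta-\Lambda=1/\gamma-1/\gamma^*$.

**Lemma 3.** Under Assumptions 1 and 2, for arbitrary measurement errors,
$$f(u_{k+1})-f(u_k)\le-\beta S_k+\tfrac12\Delta_k^\top R\Delta_k-e_k^\top\Delta_k. \tag{8}$$

*Proof.* Let $i$ belong to block $k$. The projection inequality for (3), tested at $z_i\in\mathcal U$, gives $(\nabla g(z_i)+b_k)^\top\delta_i\le-\|\delta_i\|^2/\gamma$. By Assumption 2,
$$g(z_{i+1})-g(z_i)+b_k^\top\delta_i\le-\beta\|\delta_i\|^2.$$
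Sum over the block and add the identity
$$h(u_{k+1})-h(u_k)=\nabla h(u_k)^\top\Delta_k+\tfrac12\Delta_k^\top R\Delta_k. \tag{9}$$
This gives (8). ∎

**Lemma 4.** Suppose also that $g$ is convex, $f$ is $\mu$-strongly convex, and $\gamma L\le2$. Any gradient jump, with $b=H^\top Q_y(y_s-\hat y)$, satisfies
$$\sqrt{2\mu\big(f(z^+)-f(\tilde u)\big)}\le\|z^+-z\|/\gamma+\|\nabla h(z^+)-b\|. \tag{10}$$
Moreover, $W_k:=f(u_k)-f(\tilde u)$ satisfies
$$\sqrt{2\mu\alpha_kW_{k+1}}\le(1/\gamma+N\|R\|)\sqrt{S_k}+\sqrt N\|e_k\|. \tag{11}$$

*Proof.* For convex $g$ satisfying Assumption 2, [14, Theorem 2.1.5] gives $(\nabla g(u)-\nabla g(v))^\top(u-v)\ge\|\nabla g(u)-\nabla g(v)\|^2/L$. Hence $J=I-\gamma\nabla g$ is nonexpansive. Let
$$r=\big(J(z)-J(z^+)\big)/\gamma+\nabla h(z^+)-b.$$
The projection inequality gives $(r-\nabla f(z^+))^\top(\tilde u-z^+)\le0$. By strong convexity,
$$f(\tilde u)-f(z^+)\ge r^\top(\tilde u-z^+)+\tfrac\mu2\|\tilde u-z^+\|^2\ge-\|r\|^2/(2\mu),$$
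which proves (10).

Inequality (11) is trivial for an empty block. A nonempty block iterates a single nonexpansive map, so its last step has length at most $\sqrt{S_k/\alpha_k}$. Apply (10) to that step, using $\nabla h(u_{k+1})-b_k=R\Delta_k-e_k$. ∎

### C. Complete Hybrid Convergence

The next two theorems address Problem 1.

**Theorem 1 (Exact Hybrid Convergence).** Suppose that Assumptions 1 and 2 hold and $0<\gamma<\gamma^*$. Then every maximal solution $\phi$ of $\mathcal H_{FO}$ satisfies
$$\lim_{t+j\to\infty}\|\phi(t,j)\|_{\mathcal A}=0.$$

*Proof.* Substitute (7) into (8) and sum over $k<P$. With $X^2=\sum_{k<P}S_k$, Definition 1 gives
$$(\beta-\Lambda)X^2\le f(u_0)-\min_{\mathcal U}f+X\Big(N\sum_{k\ge0}\|\eta_k\|^2\Big)^{1/2}.$$
The series converges by Lemma 2, and $\beta>\Lambda$. Hence $\sum_kS_k<\infty$. It follows that $\delta_i\to0$ and $\Delta_k\to0$, and then (6) and (7) give $\xi_k\to0$ and $e_k\to0$. Consequently $z-u$, $x+A^{-1}Bu$, and $y_s-Hu-d$ all tend to zero along $\phi$.

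For $i$ in block $k$, nonexpansiveness of the projection gives
$$\big\|z_i-\Pi_{\mathcal U}[z_i-\gamma\nabla f(z_i)]\big\|\le\|\delta_i\|+\gamma\|e_k-R(z_i-u_k)\|\longrightarrow0.$$
Every limit point of $(z_i)$ therefore belongs to $\mathcal U^*$. Since $\mathcal U$ is compact, $\|z_i\|_{\mathcal U^*}\to0$, and the claim follows. ∎

**Theorem 2 (Exactness of the Threshold).** Fix a plant satisfying Assumption 1 with $H\ne0$, and fix $Q_y$, $d$, $\hat y$, and $L>0$. Suppose that $T_{\min}<T_{\max}$ or that $T_{\max}/T_g$ is rational. Suppose also that either

1. $\dim\ker B\ge2$, or
2. rule (S) is used and $m\ge3$.

For every $\gamma>\gamma^*$, there are a polytope $\mathcal U$ and a $C^\infty$ function $g$ satisfying Assumption 2 for which $\mathcal H_{FO}$ has a periodic solution that has nonconstant $x$ and does not converge to $\mathcal A$.

*Proof.* We choose steps that violate the descent estimate, close them into a cycle, and place the cycle on the edges of a polytope. We then compute the plant's response and construct a cost that generates the cycle.

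*Step 1: choice of steps.* A single nonzero step shows that $\Lambda\ge\|R\|/2>0$. Thus $\beta_+:=\max\{\beta,0\}<\Lambda$, and there are a schedule, a length $P_0$, and steps $\delta$ with
$$\mathcal Q_{P_0}(\delta)>\beta_+\|\delta\|^2.$$
We may take all $\delta_i$ in a subspace $V$ of dimension at most $m-2$. In case 1, both $K(t)$ and $K(t)^\top$ vanish on $\ker B$, so projecting onto $(\ker B)^\perp$ preserves the inequality. In case 2, both sides split along an orthonormal eigenbasis of $R$, and one of the components satisfies the inequality.

*Step 2: closing the path.* For arbitrarily large $P$, the times $t_0,\dots,t_{P_0}$ can be continued so that $t_P-t_0=\nu T_g$ for an integer $\nu$. If $T_{\min}<T_{\max}$, this holds because the possible values of $t_P$ fill an interval of length $(P-P_0)(T_{\max}-T_{\min})$. Otherwise it follows from rationality.

Choose the remaining counts to satisfy (4) with $\bar\alpha_P=\nu$. Extend the schedule to all $k\in\mathbb Z$ by $t_{k+P}=t_k+\nu T_g$ and $\bar\alpha_{k+P}=\bar\alpha_k+\nu$.

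For $\nu$-periodic steps, let $\mathcal Q^\circ$ denote (5) with the inner sum starting at $l=-\infty$, and take $\|\delta\|$ over one period. By Young's inequality, this quadratic form has norm at most $\bar\Lambda$ for every $P$.

Pad the steps of Step 1 with zeros to fill a period. Then
$$|\mathcal Q^\circ(\delta)-\mathcal Q_{P_0}(\delta)|\le N\|\delta\|^2\sum_{i\ge P-P_0}\kappa_i,$$
which tends to zero as $P\to\infty$. Next replace the padding by equal vectors in $V$ that make the steps in a period sum to zero. This changes $\delta$ by $O(\nu^{-1/2})$ in norm. We can therefore fix $P$ so large that $\nu\ge3$ and
$$\mathcal Q^\circ(\delta)>\beta_+\|\delta\|^2. \tag{12}$$

*Step 3: the polytope.* Choose orthonormal vectors $a_1,a_2\perp V$ and write $a(\vartheta)=a_1\cos\vartheta+a_2\sin\vartheta$. Define $\nu$-periodic sequences by
$$z_i=\sum_{l=0}^{i-1}\delta_l+\epsilon\,a\Big(\frac{2\pi i}\nu\Big),\qquad s_i=a\Big(\frac{(2i+1)\pi}\nu\Big).$$
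Redefine $\delta_i=z_{i+1}-z_i$, with $\epsilon>0$ small enough to preserve (12). Let $\mathcal U$ be the convex hull of the $z_i$. Since $s_i^\top z_l=\epsilon\cos((2l-2i-1)\pi/\nu)$, we have, with indices modulo $\nu$,
$$s_i^\top z_i=s_i^\top z_{i+1}>s_i^\top z_l\qquad\text{for }l\ne i,i+1. \tag{13}$$

*Step 4: the plant's response.* Apply the input $u_k=z_{\bar\alpha_k}$ on $[t_k,t_{k+1})$. By (6), the plant has a periodic response with
$$\xi_k=\sum_{l=-\infty}^{k-1}e^{A(t_k-t_{l+1})}A^{-1}B\Delta_l.$$
Under either rule, its samples $y_k$ give $b_k=\nabla h(u_k)-\sum_{l=-\infty}^{k-1}K(t_k-t_{l+1})\Delta_l$. Summing (9) over a period yields
$$\sum_{k=0}^{P-1}b_k^\top\Delta_k=-\mathcal Q^\circ(\delta).$$
For $i$ in block $k$, set $v_i=Lz_i+\delta_i/\gamma+b_k$. A closed path satisfies $\sum_iz_i^\top\delta_i=-\frac12\|\delta\|^2$, so (12) gives
$$\sum_{i=0}^{\nu-1}v_i^\top\delta_i=\beta\|\delta\|^2-\mathcal Q^\circ(\delta)<0. \tag{14}$$

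*Step 5: the cost.* Write the sum in (14) as $-\nu\epsilon'$ with $\epsilon'>0$. The recursion $\psi_0=0$, $\psi_{i+1}=\psi_i+v_i^\top\delta_i+\epsilon'$ then defines a $\nu$-periodic sequence. Consider the affine functions
$$\ell_i(u)=\psi_i+(v_i+\lambda s_i)^\top(u-z_i).$$
They satisfy $\ell_i(z_i)=\psi_i$ and $\ell_i(z_{i+1})=\psi_{i+1}-\epsilon'$. By (13), a sufficiently large $\lambda>0$ gives $\ell_i(z_l)<\psi_l$ for all other $l$ as well. Hence the convex function $\max_i\ell_i$ coincides with $\ell_l$ near each $z_l$.

Convolve this function with an even smooth probability density of sufficiently small support. The result is a smooth convex function $\psi$ with $\nabla\psi(z_i)=v_i+\lambda s_i$. Define
$$g(u)=\tfrac L2\|u\|^2-\psi(u).$$
Assumption 2 holds because $\psi$ is convex. For $i$ in block $k$,
$$z_i-\gamma\big(\nabla g(z_i)+b_k\big)=z_{i+1}+\gamma\lambda s_i,$$
and by (13) this point projects to $z_{i+1}$. The constructed signals therefore form a periodic solution from $(x(t_0),z_0,y_0,z_0,t_1-t_0,\theta)$.

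Since $\mathcal Q^\circ(\delta)>0$, some $B\Delta_k$ is nonzero, so $x$ is nonconstant. In every period the solution visits a state with $z-u=\Delta_k\ne0$, whereas $z=u$ on $\mathcal A$. ∎

**Remark 2.** Any plant satisfies condition 1 after two zero columns are appended to $B$. These represent auxiliary variables that enter only the cost and the constraints, and they leave $\Lambda$ unchanged. The constructed cost need not be convex, so a particular convex problem may tolerate stepsizes above $\gamma^*$. We make no claim for $\gamma=\gamma^*$.

### D. Global Exponential Convergence and Robustness

We now turn to Problems 2 and 3 and allow measurement errors.

**Theorem 3 (Global Exponential Convergence).** Suppose that Assumptions 1 and 2 hold, $g$ is convex, $f$ is $\mu$-strongly convex, and $0<\gamma<\gamma^*$. Choose $\omega\in(1,e^{\rho T_{\min}})$ with
$$\Gamma(\omega)-\Gamma(1)+\frac{\omega^2-1}{2\mu N}\Big(\frac1\gamma+N\|R\|+\Gamma(\omega)\Big)^2<\frac1\gamma-\frac1{\gamma^*}, \tag{15}$$
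as holds for all $\omega$ close to $1$. Let $\sigma=\ln\omega/(NT_g)$. There is $c\ge1$, independent of $\mathcal U$, $d$, and $\hat y$, such that every solution satisfies
$$\|\phi(t,j)\|_{\mathcal A}\le c\,e^{-\sigma t}\|\phi(0,0)\|_{\mathcal A}+c\,\bar w \tag{16}$$
for all $(t,j)\in\operatorname{dom}\phi$. Here $\bar w$ bounds the norms of the measurement errors up to $(t,j)$.

*Proof.* We bound the start-up phase, sum the descent estimate with exponential weights, and then recover the full state.

Errors after $(t,j)$ may be set to zero, so assume that all errors are bounded by $\bar w$. Let $E=\|\phi(0,0)\|_{\mathcal A}$. The symbol $\lesssim$ hides constants that depend only on $A,B,\Psi,Q_y,M,\rho,L,\mu,\gamma,\omega$, and the timer parameters. Lemma 4 applies because $\gamma^*\le2/L$.

*Step 1: start-up.* Up to and including input jump $0$, the elapsed time and the number of jumps are bounded. The updates of $(x,u,y_s,z)$ are Lipschitz and, without errors, fix the optimum. Hence $\|\phi\|_{\mathcal A}\lesssim E+\bar w$ during this phase. Applying (10) to its last gradient jump, and using Lemma 2, gives
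$$\sqrt{W_0}\lesssim E+\bar w,\qquad \|\eta_k\|\lesssim e^{-\rho kT_{\min}}E+\bar w. \tag{17}$$

*Step 2: weighted descent.* Let $\omega_k=\omega^{\bar\alpha_k/N}$, so that $1\le\omega_k/\omega_l\le\omega^{k-l}$ for $l\le k$. Fix $P$ and set
$$X^2=\sum_{k<P}\omega_k^2S_k,\qquad Y^2=N\sum_{k<P}\omega_k^2\|\eta_k\|^2.$$
Substitute (7) into (8), multiply by $\omega_k^2$, and sum. The terms quadratic in $\Delta$ form $\mathcal Q_P$ evaluated at the scaled steps $\omega_k\delta_i$, except that the $(k,l)$ term carries an extra factor $\omega_k/\omega_l$. By Young's inequality, these factors add at most $(\Gamma(\omega)-\Gamma(1))X^2$. Thus
$$\sum_{k<P}\omega_k^2(W_{k+1}-W_k)\le-\big(\beta-\Lambda-\Gamma(\omega)+\Gamma(1)\big)X^2+XY. \tag{18}$$

Young's inequality and (7) also give $(N\sum_{k<P}\omega_k^2\|e_k\|^2)^{1/2}\le Y+\Gamma(\omega)X$. With $a=1/\gamma+N\|R\|+\Gamma(\omega)$, inequality (11) therefore implies
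$$2\mu\sum_{k<P}\omega_k^2\alpha_kW_{k+1}\le(aX+Y)^2. \tag{19}$$

The left side of (18) equals $\omega_P^2W_P-W_0-\sum_{k<P}(\omega_{k+1}^2-\omega_k^2)W_{k+1}$. Convexity of the exponential gives $\omega_{k+1}^2-\omega_k^2\le\omega_k^2\alpha_k(\omega^2-1)/N$. Combining this with (18) and (19),
$$\omega_P^2W_P\le W_0-\big(\beta-\Lambda-\Gamma(\omega)+\Gamma(1)\big)X^2+XY+\frac{\omega^2-1}{2\mu N}(aX+Y)^2.$$
By (15), the total coefficient of $X^2$ is negative. Absorbing the terms in $XY$ yields
$$\omega_P^2W_P+X^2\lesssim W_0+Y^2. \tag{20}$$

*Step 3: the full state.* By (4), $\omega_k$ is within a factor $e^{\sigma T_g}$ of $e^{\sigma(t_k-t_0)}$. Since $t_{k+1}-t_k\ge T_{\min}$, we have $\sum_{k<P}\omega_k^2\lesssim\omega_P^2$. Also $\omega_k\le\omega^k$ and $\omega e^{-\rho T_{\min}}<1$. Hence (17) gives $W_0+Y^2\lesssim E^2+\omega_P^2\bar w^2$.

Apply (20) with $P=k$ and $P=k+1$, and use $W_k\ge\frac\mu2\|u_k-\tilde u\|^2$. We obtain
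$$\|u_k-\tilde u\|+\sqrt{S_k}\lesssim e^{-\sigma t_k}E+\bar w.$$
Between input jumps $k$ and $k+1$ we have $\|z-u_k\|\le\sqrt{NS_k}$, so the required bound holds for $u$ and $z$. Since $NT_g>T_{\min}$, we have $\sigma<\rho$, and variation of constants gives the bound for $x$. The sampling rule then gives it for $y_s$. ∎

**Remark 3.** Fix $\epsilon\in(0,1)$ and take $\ln\omega=(1-\epsilon)N\gamma\mu$. As $\gamma\to0$, the left side of (15) is $(1-\epsilon)/\gamma+O(1)$. Thus $\sigma=(1-\epsilon)\gamma\mu/T_g$ is valid for all small $\gamma$. To first order, this is the standard rate of gradient descent with exact gradients of $f$.

Now replace the plant matrices by $A'=A+\hat A$, $B'=B+\hat B$, and $\Psi'=\Psi+\hat\Psi$. Under (M), put $H'=-\Psi'(A')^{-1}B'$. Under (S), let the sample be $H'u+d+w$ with $H'=H+\hat H$. The update (3) continues to use $H$. Let
$$\iota=\max\{\|\hat A\|,\|\hat B\|,\|\hat\Psi\|,\|\hat H\|\}.$$
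As in [1], we also allow constant errors in the timers' rates and reset values. After each timer is divided by its rate, these become changes in $(T_{\min},T_{\max},T_g)$.

**Theorem 4 (Infinite-Horizon Robustness).** Under the hypotheses of Theorem 3, there are $\iota_0,c',\sigma'>0$ and a neighborhood $\mathcal T$ of the timer parameters with the following property. For each model error with $\iota\le\iota_0$, there is $u'\in\mathcal U$, independent of the timers, such that all solutions of the perturbed system with timer parameters in $\mathcal T$ satisfy
$$\|\phi(t,j)\|_{\mathcal A'}\le c'\big(e^{-\sigma't}\|\phi(0,0)\|_{\mathcal A'}+\bar w\big), \tag{21}$$
$$\|\phi(t,j)\|_{\mathcal A}\le c'\big(e^{-\sigma't}\|\phi(0,0)\|_{\mathcal A}+\bar w+\iota\big) \tag{22}$$
at all hybrid times. Here $\mathcal A'=\{(x',u',H'u'+d,u')\}\times\mathbb R^2$ and $x'=-(A')^{-1}B'u'$.

*Proof.* Near the nominal timer parameters, $N$ is bounded, the $\kappa_i$ decay uniformly, and $\beta-\Lambda$ is bounded away from zero by Lemma 1(c). One $\omega$ close to $1$ therefore satisfies (15) with a uniform margin on a neighborhood $\mathcal T$. The preceding proof then gives (16) with common constants $c,\sigma$ on $\mathcal T$.

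For small $\iota$, the matrix $A'$ is invertible and $\|H'-H\|=O(\iota)$. By Brouwer's theorem, the map
$$v\mapsto\Pi_{\mathcal U}\big[v-\nabla g(v)-H^\top Q_y(H'v+d-\hat y)\big]$$
has a fixed point $u'\in\mathcal U$. This point solves the nominal problem with disturbance $d'=d+(H'-H)u'$. Adding the optimality inequalities for $u'$ and $\tilde u$ gives
$$\mu\|u'-\tilde u\|\le\|H^\top Q_y\|\,\|d'-d\|=O(\iota).$$
The points defining $\mathcal A$ and $\mathcal A'$ are thus $O(\iota)$ apart, so (21) implies (22) after enlarging $c'$.

To prove (21), let $E(t,j)=\|\phi(t,j)\|_{\mathcal A'}$, and let $\bar E$ be its supremum up to $(t,j)$. Put $\chi=x-x'$, and let $\chi^\circ$ solve $\dot\chi^\circ=A\chi^\circ+B(u-u')$ with $\chi^\circ(0)=\chi(0)$. Then
$$\tfrac{d}{dt}(\chi-\chi^\circ)=A(\chi-\chi^\circ)+\hat A\chi+\hat B(u-u'),$$
so $\|\chi-\chi^\circ\|\le2M\iota\bar E/\rho$.

Replacing $x$ by $\chi^\circ-A^{-1}Bu'$ turns $\phi$ into a solution for the nominal plant with disturbance $d'$. Its measurement errors are $w+\hat\Psi\chi+\Psi(\chi-\chi^\circ)$ under (M), and $w+\hat H(u-u')$ under (S). By (16), there is a constant $c_1$ such that
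$$E(t,j)\le ce^{-\sigma t}E(0,0)+c\bar w+c_1\iota\bar E.$$
Choose $\iota_0$ with $c_1\iota_0\le1/(8c)$. Taking suprema gives $\bar E\le2c(E(0,0)+\bar w)$, and hence
$$E(t,j)\le\big(ce^{-\sigma t}+\tfrac14\big)E(0,0)+2c\bar w.$$
At $T=\ln(4c)/\sigma$, the factor in parentheses equals $\frac12$. Restart these two estimates at times $T,2T,\dots$. This gives $E(t,j)\le2c\big(2^{-\lfloor t/T\rfloor}E(0,0)+(4c+1)\bar w\big)$, which proves (21). ∎

## VI. Examples

All three examples use quadratic objectives of the form considered in [1].

**Example 1 (The hypotheses of [1] cannot improve on $r_0$).** Let $A=-1$, $B=\Psi=Q_y=1$, $d=0$, and $\mathcal U=[0,1]$, so that $r_0=1$. For $0<\epsilon\le1/5$, take $Q_u=\gamma=\epsilon$ and $\hat y=3\epsilon$. Choose
$$T_{\min}\ge\max\{\ln(1/\epsilon),\ (\epsilon^{-2}+1)T_g\}.$$
The stepsize and timer conditions in Remark 1 hold.

If $y_s\le\epsilon$, the gradient $\epsilon z+y_s-3\epsilon$ is at most $-\epsilon$. If $y_s\ge1-\epsilon$, it is at least $\epsilon$. Each block has at least $\epsilon^{-2}$ steps, so it ends at $z=1$ in the first case and at $z=0$ in the second.

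Start from $x=u=y_s=z=0$ with $(\tau_c,\tau_g)=(T_{\min},T_g)$. Under either rule, each sample is within $\epsilon$ of the preceding input. The inputs are therefore $0,1,1,0,0,1,1,\dots$. Since $\tilde x\le3\epsilon$,
$$\limsup_{t\to\infty}|x-\tilde x|\ge(1-4\epsilon)r_0.$$

**Example 2 (No universal enlargement for quadratic objectives).** Use rule (M) with $0<\epsilon<1$ and
$$A=\operatorname{diag}(-1,-2),\quad B=(1,2)^\top,\quad\Psi=(1,\epsilon-1),\quad Q_y=1/\epsilon,\quad Q_u=L=\epsilon.$$
Let $d=\hat y=0$, $\mathcal U=[-1,1]$, $T_{\min}=T_{\max}=1$, and $T_g=1/\alpha$ for an integer $\alpha\ge2$. Then $H=R=\epsilon$, and $K(t)=e^{-t}-(1-\epsilon)e^{-2t}$ is positive and decreasing for $t\ge1$.

Put $s=\sum_{i\ge1}(e^{-i}-e^{-2i})$ and $\gamma=1/((\alpha-1)s)$. Lemma 1(a) gives
$$\limsup_{\epsilon\to0}\gamma/\gamma^*\le\frac{\alpha+1}{\alpha-1}.$$

Take $\alpha_k\equiv\alpha$. Near the optimum the projection is inactive, and $\Delta_k=-a(\epsilon u_k+b_k)$ with $a=\gamma\sum_{i=0}^{\alpha-1}(1-\gamma\epsilon)^i$. This linear loop has a mode $u_k\propto\lambda^k$ with $\lambda>1$ whenever
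$$1+\frac{2a\epsilon}{\lambda-1}=a\sum_{i\ge0}K(i)\lambda^{-i-1}.$$
As $\epsilon\to0$, we have $as\to\alpha/(\alpha-1)>1$. For a fixed $\lambda$ near $1$ and small $\epsilon$, the right side is therefore the larger one. For large $\lambda$, the left side is larger. A root $\lambda>1$ exists, and the optimum is unstable.

Since $\alpha$ is arbitrary, Theorem 3 would be false with $\gamma^*$ multiplied by any fixed factor greater than one.

**Example 3 (The plant of [1, Section VI]).** This plant is a chain of four lags $3/(s+3)$ with $\Psi=I_4$, $Q_y=0.3I_4$, and $Q_u=0.08$. Its timer parameters are $(T_{\min},T_{\max},T_g)=(0.15,0.2,0.05)$, so $N=5$. Under (M),
$$K(t)=0.3e^{-3t}(4+9t+9t^2+4.5t^3).$$
This kernel decreases from $R=1.2$ and has integral $1$. Comparing the sums in Lemma 1(a) with that integral gives $22.4\le\Lambda\le42.4$. Every $\gamma\le0.023$ therefore makes the optimum globally exponentially stable when the true output is sampled. Under (S), $\Lambda\le9$, and $\gamma\le0.11$ suffices. The value $\gamma=0.35$ simulated in [1] lies outside these guarantees.

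## VII. Conclusion

Below the stepsize $(\Lambda+L/2)^{-1}$, hybrid feedback optimization converges to the stationary steady states with true output samples and aperiodic timing. For convex input costs and strongly convex problems, the convergence is exponential and robust for all time. Under the conditions of Theorem 2, no larger stepsize works for all input costs of curvature at most $L$ and all compact convex constraint sets. It remains to determine the exact threshold for a given plant when the input cost must be convex, or when neither dimension condition of Theorem 2 holds.
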